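# SUCCESSIVE APPROXIMATION OF THE INVERSE OPERATOR IN ILL-POSED NONLINEAR LEAST SQUARES PROBLEMS UNDER THE TANGENTIAL CONE CONDITION

Claude

*Autonomous unpublished manuscript*

We consider the least squares problem

$$\|F(x)-y^\delta\|^2\to\min, \tag{1}$$

where $F$ acts between real Hilbert spaces $H_1$ and $H_2$, $y=F(x^\dagger)$ and $\|y^\delta-y\|\le\delta$. The task is to approximate $x^\dagger$ from a starting point $x_0\ne x^\dagger$.

Vaarmann [1] studied Levenberg–Marquardt type methods in which no linear equation is solved. The inverse of the regularized normal operator is replaced by an operator $D_k$, which is improved once per step by the formula of Schulz [2] or a higher order analogue. Ulm [3] and Moser [4] had done the same for Newton's method. The theorems of [1] need a bounded pseudoinverse of $F'(x)$ and an accurate $D_0$, and their conditions contain the cube of the bound for the pseudoinverse. Ill-posed problems are therefore excluded, and the conditions deteriorate quickly with the conditioning.

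Our aim is to show that a method of this kind needs neither assumption, and that it works even if each step sees only one scalar equation. We assume the tangential cone condition [5]

$$\|F(x)-F(z)-J(x)(x-z)\|\le\eta\|F(x)-F(z)\|,\qquad 0\le\eta<1. \tag{2}$$

The bounded linear operator $J(x)$ may be $F'(x)$, a multiple of it, or a difference approximation. It need not depend continuously on $x$ or have closed range. With $r_k=F(x_k)-y^\delta$, $J_k=J(x_k)$ and $M_k=J_k^*J_k+\alpha_kI$, the method is

$$x_{k+1}=x_k-\varepsilon_kD_k[J_k^*r_k+\alpha_k(x_k-x_0)], \tag{3}$$

$$D_{k+1}=(1+\varepsilon_k)(D_k-\varepsilon_kD_kM_kD_k),\qquad D_0=a_0^{-1}I. \tag{4}$$

One step takes three products of operators. For constant $\varepsilon$ the operators $\hat D_k=(1+\varepsilon)D_k$ obey the damped Schulz formula $\hat D_{k+1}=\hat D_k+\varepsilon\hat D_k(I-M_k\hat D_k)$. The method differs from that of [1] in this damping, in the use of $M_k$ instead of $M_{k+1}$, and in Bakushinskii's term $\alpha_k(x_k-x_0)$ [6]. We prove the following.

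* Let $J$ be bounded and let (2) hold, with any $\eta<1$, in the ball of radius $\sqrt2\|x_0-x^\dagger\|$ about $x^\dagger$. With suitable parameters and an averaged discrepancy principle, the method stops after $O(\log(1/\delta))$ steps. Its error has optimal order under Hölder source conditions with exponent $\nu\le1/2$ (Theorems 1 and 2). The number of products cannot be reduced in order even for linear problems (Theorem 4A).
* Let each step use one randomly drawn scalar equation. We then need (2) only for $z=x^\dagger$, but we add a fourth moment condition and require the $J(x)$ to be comparable with one Hilbert–Schmidt operator. For $\alpha_k=0$ the method is the adaptive natural gradient method of Amari, Park and Fukumizu [7], with a rule that discards exceptionally large gradients. For exact data and a close enough start, with high probability its squared residual decays like $(1+c/d)^{-k}$ over a prescribed number of steps. Here $d$ is an effective dimension, and no condition number enters (Theorem 3A). If the assumptions hold globally, the version with $\alpha_k>0$ and a priori stopping keeps the optimal order in $\delta$ and also admits random noise (Theorem 3B).
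* Theorem 2 becomes false for general $J$ if $D_k$ is replaced by the exact inverse $M_k^{-1}$, however the steps are damped (Theorem 4B).

The closest work on ill-posed problems without inversion is that of Ramm and Smirnova [8]; see also [9, 10]. In [8] time is continuous, the data are exact, $F$ is twice differentiable, and $x^\dagger-x_0=F'(x^\dagger)^*F'(x^\dagger)w$ with small $w$. The regularization parameter there decays no faster than $1/t$. Among methods that do solve linear equations, Hanke's scheme [11] has optimal order and a logarithmic stopping index under a condition stronger than (2). Under (2) itself, logarithmic stopping indices are proved in [12, 13] for $\eta<1/3$, and rates in [14, 15] for sufficiently small $\eta$. The analyses of incremental Gauss–Newton methods in [16–18] assume nondegeneracy, and the rates for subsampled natural gradients in [19] concern linear models.

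Unlike [1], we never show that $I-M_kD_k$ is small. We use instead that (3), (4) is an exact step of recursive least squares with a modified weight. Measuring the error in the accumulated metric is a familiar idea from space dilation [20], Kalman filtering (cf. [16]) and the online Newton step [21]. The use of a trace in Lemma 4 is related to [22].

**1.** For a positive operator $G$ we write $\|h\|_G^2=(Gh,h)$. "Positive definite" includes self-adjointness and bounded invertibility.

**Lemma 1.** *Let $D$ be positive definite, let $L$ be a bounded operator from $H_1$ into a Hilbert space, let $\varepsilon>0$, and let $\Sigma=\varepsilon LDL^*$ satisfy $\|\Sigma\|<1$. Put $\Omega=(I-\Sigma)^{-1}$. Then $D-\varepsilon DL^*LD$ is the inverse of $\tilde G=D^{-1}+\varepsilon L^*\Omega L$. If $x_+=x-\varepsilon DL^*b$, then for all $z$*

$$\|z-x_+\|_{\tilde G}^2=\|z-x\|_{D^{-1}}^2+\varepsilon\|b+L(z-x)\|_\Omega^2-\varepsilon\|b\|^2. \tag{5}$$

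Proof. Since $I+\Omega\Sigma=\Omega$, we have $\tilde GDL^*=L^*\Omega$. Hence $\tilde G(D-\varepsilon DL^*LD)=I$, and $\tilde G$ is clearly positive definite. With $h=z-x$, the left side of (5) equals

$$\|h\|_{D^{-1}}^2+\varepsilon\|Lh\|_\Omega^2+2\varepsilon(Lh,\Omega b)+\varepsilon(\Omega\Sigma b,b).$$

It remains to substitute $\Omega\Sigma=\Omega-I$. ∎

Throughout the paper

$$R=\|x^\dagger-x_0\|,\quad \Delta(x)=R^2-\|x-x_0\|^2,\quad f(x)=F(x)-y,\quad \chi=\frac{1+\eta}{1-\eta},$$

$$e_k=x_k-x^\dagger,\quad n_k=r_k-J_ke_k,\quad l_k=\|J_kD_kJ_k^*\|,\quad G_k=D_k^{-1},\quad V_k=\|e_k\|_{G_k}^2 .$$

The numbers $a_k$ are defined from $a_0>0$ by $(1+\varepsilon_k)a_{k+1}=a_k+\varepsilon_k\alpha_k$. In the next lemma $r_k$ and $J_k$ are arbitrary and need not come from $F$.

**Lemma 2.** *Let $a_0\ge\alpha_0\ge\alpha_1\ge\dots\ge0$. As long as $0<\varepsilon_k(1+l_k)\le1/4$, the operators (4) remain positive definite, and*

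$$(1+\varepsilon_k)G_{k+1}\ge G_k+\varepsilon_kM_k,\qquad G_k\ge a_kI,\qquad a_k\ge a_{k+1}\ge\alpha_k. \tag{6}$$

*Moreover, there are numbers $Z_k,E_k\ge0$ with $E_0=0$ such that*

$$(1+\varepsilon_k)V_{k+1}=V_k+\varepsilon_k[Z_k-\|r_k\|^2+\alpha_k\Delta(x_k)],\qquad (1+\varepsilon_k)E_{k+1}=E_k+\varepsilon_kZ_k, \tag{7}$$

$$Z_k\le(1+4\varepsilon_kl_k)\|n_k\|^2+4\varepsilon_k(E_k+V_k). \tag{8}$$

*If $\alpha_k=0$, the last term of (8) may be omitted.*

Proof. Put $L_kh=(J_kh,\sqrt{\alpha_k}\,h)$ and $b_k=(r_k,\sqrt{\alpha_k}(x_k-x_0))$. Then $L_k^*L_k=M_k$, $x_{k+1}=x_k-\varepsilon_kD_kL_k^*b_k$, and

$$m_k(z):=b_k+L_k(z-x_k)=\big(r_k+J_k(z-x_k),\ \sqrt{\alpha_k}(z-x_0)\big).$$

If $G_k\ge a_kI\ge\alpha_kI$, then $\Sigma_k=\varepsilon_kL_kD_kL_k^*$ has norm at most $\varepsilon_k(l_k+1)\le1/4$. So Lemma 1 applies, with $\tilde G=(1+\varepsilon_k)G_{k+1}$ and

$$I\le\Omega_k\le I+\tfrac43\Sigma_k. \tag{9}$$

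This gives (6) by induction.

Define functions $A_k$ by $A_0=0$ and

$$(1+\varepsilon_k)A_{k+1}(z)=A_k(z)+\varepsilon_k\big[\|m_k(z)\|_{\Omega_k}^2-\alpha_k\|z-x_0\|^2\big].$$

The bracket is nonnegative by (9), so $A_k\ge0$. Let $Z_k$ be the value of the bracket at $x^\dagger$, and let $E_k=A_k(x^\dagger)$. Then (7) follows from (5) with $z=x^\dagger$.

By (5) and induction, $A_k(z)$ differs from $\|z-x_k\|_{G_k}^2-a_k\|z-x_0\|^2$ by a constant. Hence, with $w=G_ke_k+a_k(x^\dagger-x_0)$,

$$0\le A_k(x^\dagger+h)\le E_k-2(w,h)+\|h\|_{G_k}^2 .$$

The choice $h=D_kw$ gives $\|w\|_{D_k}^2\le E_k$. Therefore $\alpha_k\|x^\dagger-x_0\|_{D_k}\le\sqrt{E_k}+\sqrt{V_k}$, and

$$\|m_k(x^\dagger)\|_{\Sigma_k}^2=\varepsilon_k\|J_k^*n_k+\alpha_k(x^\dagger-x_0)\|_{D_k}^2\le3\varepsilon_k\big(l_k\|n_k\|^2+E_k+V_k\big).$$

The terms $E_k+V_k$ are not needed if $\alpha_k=0$. Together with (9) this proves (8). ∎

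**2.** We return to $r_k=F(x_k)-y^\delta$ and $J_k=J(x_k)$. Put

$$\alpha_0=a_0,\qquad \alpha_{k+1}=\frac{1+3\varepsilon_k/4}{1+\varepsilon_k}\,\alpha_k, \tag{10}$$

$$s_0=\|r_0\|^2,\qquad (1+\varepsilon_k)s_{k+1}=s_k+\varepsilon_k\|r_k\|^2. \tag{11}$$

The iteration stops at the first index $k_*$ with $s_{k_*}\le\tau^2\delta^2$. If there is none, $k_*=\infty$. We shall use the elementary inequality

$$(1+\varepsilon)(1+\varepsilon/2)\le(1+3\varepsilon/4)^2. \tag{12}$$

**Theorem 1.** *Let $S=\{x\in H_1:\|x-x^\dagger\|\le\sqrt2R\}$, and assume:*

1° *for $x\in S$ we have $\|J(x)\|\le K$, and (2) holds with $z=x^\dagger$;*

2° *$\tau>\chi$, $\gamma=1-\eta-(1+\eta)/\tau$, $a_0\ge K^2/\gamma^2$, and $\alpha_k$ is given by (10);*

3° *$0<\varepsilon_k(1+l_k)\le\sigma:=\gamma/160$ for $k<k_*$.*

A. *Then $x_k\in S$ for $k\le k_*$, and for $k<k_*$*

$$V_k\le2R^2\alpha_k,\qquad s_k\le8R^2\alpha_k/\gamma. \tag{13}$$

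B. *If $p,q\ge0$ are such that*

$$\Delta(x)\le p+q\|f(x)\|,\qquad x\in S, \tag{14}$$

*then $\|x_k-x^\dagger\|^2\le2p+q(2\delta+3\sqrt{s_k})$ for $k\le k_*$.*

*The assertions for a given index use 3° only for the preceding steps.*

Proof. If $k_*=0$, the assertions follow from $R^2=\Delta(x_0)$. Let $k_*\ge1$. Put $c=\gamma/4$, $\beta=(1+\eta)/\tau$ and $\beta'=(1+2c)\beta$. Then $\eta+\beta=1-4c$, so that

$$(1+2c)\eta+\beta'+c\le1. \tag{15}$$

Define

$$\Phi_k=V_k+cE_k+cs_k+\beta'(s_k-\tau^2\delta^2),\qquad W_k=\Phi_k/\alpha_k .$$

For $k<k_*$ we have $\Phi_k\ge V_k+cE_k+cs_k$. For $k=k_*$ we have $\tau^2\delta^2<s_{k-1}\le(1+\sigma)s_k$ and $\beta'\sigma\le c$, so that still $\Phi_k\ge V_k+cE_k$. In both cases $\|e_k\|^2\le W_k$ by (6).

Suppose that $k<k_*$ and $x_k\in S$. Condition 1° gives

$$\|n_k\|\le\eta\|r_k\|+\beta\tau\delta,\qquad\text{hence}\qquad \|n_k\|^2\le\eta\|r_k\|^2+\beta\tau^2\delta^2. \tag{16}$$

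Since $4\sigma(1+c)\le c/8$, it follows from (8) that

$$(1+c)Z_k\le(1+2c)\eta\|r_k\|^2+\beta'\tau^2\delta^2+\tfrac18\Phi_k .$$

By (7) and (11),

$$(1+\varepsilon_k)\Phi_{k+1}=\Phi_k+\varepsilon_k\big[(1+c)Z_k-(1-c-\beta')\|r_k\|^2-\beta'\tau^2\delta^2+\alpha_k\Delta(x_k)\big].$$

When the estimate for $Z_k$ is inserted, the terms with $\delta$ cancel. The coefficient of $\|r_k\|^2$ is nonpositive by (15). Dividing by $\alpha_k$ and using (10), we obtain

$$(1+3\varepsilon_k/4)W_{k+1}\le(1+\varepsilon_k/8)W_k+\varepsilon_k\Delta(x_k). \tag{17}$$

A. Since $\|r_0\|>\tau\delta$, (16) gives $\|n_0\|\le(1-\gamma)\|r_0\|$. Hence $\gamma\|r_0\|\le\|J_0e_0\|\le KR$ and $s_0\le\alpha_0R^2$. Together with $V_0=\alpha_0R^2$ and (15), this gives $W_0\le2R^2$.

As $\Delta\le R^2$, (17) shows by induction that $W_k\le2R^2$ and $x_k\in S$ for all $k\le k_*$. The lower bound for $\Phi_k$ now gives (13).

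B. Put $p'=p+q\delta$, so that $\Delta(x_k)\le p'+q\|r_k\|$. We claim that

$$W_k\le2p'+3q\sqrt{s_k}.$$

For $k=0$ this follows from $W_0\le2\Delta(x_0)$. Suppose it holds for $k$, and write $\varepsilon=\varepsilon_k$. The right side of (17) is at most

$$(1+3\varepsilon/4)\,2p'+3q\big[(1+\varepsilon/8)\sqrt{s_k}+\varepsilon\|r_k\|/3\big].$$

By the Cauchy–Schwarz inequality and (12), the square of the bracket is at most

$$\big[(1+\varepsilon/8)^2+\varepsilon/9\big]\big(s_k+\varepsilon\|r_k\|^2\big)\le(1+\varepsilon/2)(1+\varepsilon)s_{k+1}\le(1+3\varepsilon/4)^2s_{k+1}.$$

This proves the claim, and with it B. ∎

Remark 1. Suppose that $\Delta(x)\le\varphi(\|f(x)\|)$ on $S$, where $\varphi$ is nonnegative, nondecreasing and concave. Variational source conditions (cf. [23, 15]) imply an inequality of this form. For $\delta>0$, take in (14) a supporting line of $\varphi$ at $(1+3\tau/2)\delta$. Then, upon stopping,

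$$\|x_{k_*}-x^\dagger\|^2\le2\varphi\big((1+3\tau/2)\delta\big).$$

The method does not use $\varphi$.

**3.** The obvious bound $l_k\le K^2/\alpha_k$ would force $\varepsilon_k$ to tend to zero. We show that $l_k$ in fact stays bounded when (2) holds for all pairs of points. In this section $T=J(x^\dagger)$.

**Lemma 3.** *Let (2) hold for all $x,z$ in the closed ball of radius $\varrho$ about $x^\dagger$. Then for $x$ in this ball and all $h\in H_1$*

$$\|Th\|\le\chi\big(\|J(x)h\|+2\varrho^{-1}\|f(x)\|\,\|h\|\big), \tag{18}$$

$$\|J(x)h\|\le\chi\big(\|Th\|+2\varrho^{-1}\|T(x-x^\dagger)\|\,\|h\|\big). \tag{19}$$

Proof. By (2), $\|J(x)(x-z)\|$ lies between $(1-\eta)\|F(x)-F(z)\|$ and $(1+\eta)\|F(x)-F(z)\|$. By homogeneity we may take $\|h\|=\varrho$. Put $z=x^\dagger+h$. Then

$$\|Th\|\le(1+\eta)\big(\|F(z)-F(x)\|+\|f(x)\|\big),$$

$$(1-\eta)\|F(z)-F(x)\|\le\|J(x)(z-x)\|\le\|J(x)h\|+(1+\eta)\|f(x)\|,$$

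and these two inequalities give (18). Next,

$$\|J(x)h\|\le\|J(x)(z-x)\|+\|J(x)(x-x^\dagger)\|\le(1+\eta)\big(\|f(z)\|+2\|f(x)\|\big).$$

Since $(1-\eta)\|f(z)\|\le\|Th\|$ and $(1-\eta)\|f(x)\|\le\|T(x-x^\dagger)\|$, we get (19). ∎

**Theorem 2.** *Assume 1° and 2° of Theorem 1, let (2) hold for all $x,z\in S$, let $\delta>0$, and let*

$$\varepsilon_k=\varepsilon,\qquad 0<\varepsilon\le\gamma^2/(2\cdot10^5\chi^4).$$

A. *Then 3° holds, and*

$$k_*\le1+\frac6\varepsilon\max\Big\{0,\ \ln\frac{8\alpha_0R^2}{\gamma\tau^2\delta^2}\Big\}.$$

B. *If $x^\dagger$ is a solution of $F(x)=y$ nearest to $x_0$ in $S$, then $x_{k_*}\to x^\dagger$ as $\delta\to0$. If*

$$x^\dagger-x_0=(T^*T)^\nu v,\qquad 0<\nu\le1/2, \tag{20}$$

*then, whatever the size of $v$,*

$$\|x_{k_*}-x^\dagger\|\le5\,\|v\|^{1/(2\nu+1)}(\tau\delta)^{2\nu/(2\nu+1)}.$$

Proof. A. Let $k<k_*$, and suppose that 3° holds for the preceding steps. Put $\varrho^2=2R^2$. Unwinding (6) and (11), we find nonnegative weights $\pi,\pi_0,\dots,\pi_{k-1}$ with sum 1 such that

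$$a_k\ge\pi a_0,\qquad s_k\ge\sum_j\pi_j\|r_j\|^2,\qquad G_k\ge a_kI+\sum_j\pi_jJ_j^*J_j .$$

By (13) and $\delta^2<s_k$,

$$\sum_j\pi_j\|f(x_j)\|^2\le2s_k+2\delta^2\le16\varrho^2\alpha_k/\gamma .$$

Square (18) at $x=x_j$, multiply by $\pi_j$ and sum. Adding $\pi\|Th\|^2\le a_k\|h\|^2$, we obtain

$$\|Th\|^2\le a_k\|h\|^2+2\chi^2\sum_j\pi_j\|J_jh\|^2+\frac{128\chi^2}{\gamma}\alpha_k\|h\|^2\le C\|h\|_{G_k}^2,\qquad C=\frac{129\chi^2}\gamma .$$

In particular $\|Te_k\|^2\le CV_k\le C\varrho^2\alpha_k$. Now (19) gives $\|J_kh\|\le3\chi\sqrt C\,\|h\|_{G_k}$, that is, $l_k\le1161\chi^4/\gamma$. Hence 3° holds at step $k$.

By (10), $\alpha_k/\alpha_{k+1}\ge1+\varepsilon/5\ge e^{\varepsilon/6}$. For $k<k_*$, (13) therefore gives $\tau^2\delta^2<8R^2\alpha_0e^{-\varepsilon k/6}/\gamma$. This proves the bound for $k_*$.

B. For $w\in H_2$ and $h=x-x^\dagger$,

$$\Delta(x)=-2(x^\dagger-x_0,h)-\|h\|^2\le\|x^\dagger-x_0-T^*w\|^2+2\|w\|\,\|Th\|. \tag{21}$$

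Since $\|Th\|\le2\|f(x)\|$ on $S$, Theorem 1B yields

$$\|x_{k_*}-x^\dagger\|^2\le\inf_w\big\{2\|x^\dagger-x_0-T^*w\|^2+20\tau\delta\|w\|\big\}. \tag{22}$$

By (2), $F(x^\dagger+h)=y$ for all small $h$ with $Th=0$. For a nearest solution, $x^\dagger-x_0$ is therefore orthogonal to the kernel of $T$. It thus lies in the closure of the range of $T^*$, and the right side of (22) tends to zero with $\delta$.

Under (20), let $P$ be the spectral projector of $T^*T$ for $(\lambda,\infty)$, where $\lambda>0$, and put $w=T(T^*T)^{\nu-1}Pv$. Then

$$\|x^\dagger-x_0-T^*w\|\le\lambda^\nu\|v\|,\qquad \|w\|\le\lambda^{\nu-1/2}\|v\|. \tag{23}$$

For $\lambda^{\nu+1/2}=\tau\delta/\|v\|$ the right side of (22) is at most $22\lambda^{2\nu}\|v\|^2$. ∎

**4.** We now let each step use one scalar equation. Let $H_1$ be separable, and let $H_2=L^2(\mu)$ for a probability measure $\mu$. Thus (1) is the mean square residual of the equations $F(x)(\omega)=y^\delta(\omega)$. Assume that $(J(x)h)(\omega)=(g(x,\omega),h)$, and that $F(x)(\omega)$ and $g(x,\omega)$ are jointly measurable. In this section $\gamma=1-\eta$, $\sigma=\gamma/160$ and $\varepsilon_k=\varepsilon$.

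At step $k$ we draw $\omega_k$ from $\mu$, independently of the past, and observe $y^\delta(\omega_k)+\zeta_k$. Given the past and $\omega_k$, the random error $\zeta_k$ has mean zero and variance at most $\varsigma^2$. Put $g_k=g(x_k,\omega_k)$. Let $I_k=1$ if $\varepsilon(D_kg_k,g_k)\le\sigma/2$, and $I_k=0$ otherwise. We apply (3), (4) with the scalar data

$$r_k=I_k\big[F(x_k)(\omega_k)-y^\delta(\omega_k)-\zeta_k\big],\qquad J_kh=I_k\,(g_k,h). \tag{24}$$

The following conditions are imposed for all $x$ in a set $S$, specified below, and all $h\in H_1$.

4° Condition (2) holds with $z=x^\dagger$.

5° There are a Hilbert–Schmidt operator $T$ and a number $\Gamma\ge1$ such that $\Gamma^{-1}\|Th\|^2\le\|J(x)h\|^2\le\|Th\|^2$. Moreover $a_0\ge\|T\|^2/\gamma^2$.

6° There is $\kappa\ge1$ such that $\int\phi^4d\mu\le\kappa\|\phi\|^4$ for $\phi=f(x)$ and for $\phi=J(x)h$.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $T^*T$. The effective dimension is

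$$d(a)=\sum_i\min\{1,\lambda_i/a\}.$$

It is finite for $a>0$ and never exceeds the rank of $T$. Fix the number of steps $N$, and require:

7° $d\ge\max\{1,d(a_N)\}$ and $0<\varepsilon\le10^{-8}\gamma^3/(\kappa^2\Gamma d)$.

Finally, put

$$\bar u=1024\kappa\Gamma d,\qquad P_N=(N+1)e^{-1/(32\kappa\varepsilon)},\qquad \Theta=10\delta^2/\gamma+6\varepsilon\bar u\varsigma^2 .$$

Note that $P_N\le(N+1)e^{-d}$. Since $\varepsilon\le\sigma/2$ and $\varepsilon l_k\le\sigma/2$, Lemma 2 applies to every realization. We must show that few equations are discarded.

Let $u_k=\operatorname{tr}(TD_kT^*)$, and let $t$ be the first index $k$ with $x_k\notin S$ or $u_k>\bar u$. The symbols $\mathbb E_k$ and $\mathbb P_k$ refer to conditioning on the steps before step $k$.

**Lemma 4.** *Assume 4°–7°, and let $a_0\ge\alpha_0\ge\alpha_1\ge\dots\ge0$ be deterministic. Then*

$$\mathbb E_kl_k\le\bar u,\qquad \mathbb P_k(I_k=0)\le\gamma^2/(64\kappa)\qquad\text{for }k<t, \tag{25}$$

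*and $\mathbb P(t\le N,\ u_t>\bar u)\le P_N$.*

Proof. By 5°, $\mathbb E_k(D_kg_k,g_k)=\operatorname{tr}(J(x_k)D_kJ(x_k)^*)\le u_k$. Markov's inequality gives $\mathbb P_k(I_k=0)\le2\varepsilon\bar u/\sigma$, and (25) follows from 7°.

Let $k<\min\{t,N\}$. By (4),

$$u_{k+1}\le(1+\varepsilon)(u_k-\varepsilon I_k\xi),\qquad \xi=\|TD_kg_k\|^2. \tag{26}$$

Put $Y=TD_kT^*$. By (6), $Y\le TT^*/a_N$, so the $i$-th eigenvalue of $Y$ is at most $\lambda_i/a_N$. At most $d$ indices have $\lambda_i>a_N$, and the remaining eigenvalues of $Y$ have sum at most $d$. Therefore

$$u_k\le\sqrt d\,\|Y\|_{HS}+d .$$

Let $\{\phi_i\}$ be an orthonormal basis of the closure of the range of $T$. Then $\xi=\sum_i(g_k,D_kT^*\phi_i)^2$. Conditions 5° and 6° and Minkowski's inequality give

$$\mathbb E_k\xi\ge\Gamma^{-1}\|Y\|_{HS}^2,\qquad \mathbb E_k\xi^2\le\kappa(\mathbb E_k\xi)^2 .$$

Suppose first that $u_k\ge\bar u/4$. Then

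$$\tfrac12\mathbb E_k\xi\ge\frac{(u_k-d)^2}{2\Gamma d}\ge\frac{u_k^2}{8\Gamma d}\ge32\kappa u_k .$$

By the Paley–Zygmund inequality, $\mathbb P_k(\xi\ge\frac12\mathbb E_k\xi)\ge1/(4\kappa)$. With (25) it follows that $\mathbb P_k(I_k\xi\ge32\kappa u_k)\ge1/(8\kappa)$. For $m=1/(32\kappa\varepsilon)$, (26) now gives

$$\mathbb E_ku_{k+1}^m\le u_k^m\,e^{1/(32\kappa)}\Big(1-\frac{1-e^{-1}}{8\kappa}\Big)\le u_k^m .$$

If instead $u_k<\bar u/4$, then $u_{k+1}\le(1+\varepsilon)\bar u/4\le\bar u/e$.

In both cases $\mathbb E_ku_{k+1}^m\le u_k^m+(\bar u/e)^m$. Also $u_0=d(a_0)\le d\le\bar u/e$. Hence $\mathbb Eu_{\min\{t,N\}}^m\le(N+1)(\bar u/e)^m$, and Markov's inequality completes the proof. ∎

**Theorem 3.** *Let $x_k$ be generated by (3), (4), (24), and assume 4°–7°.*

A. *Let $\alpha_k=0$ for all $k$, so that $a_k=a_0(1+\varepsilon)^{-k}$. Let $\delta=\varsigma=0$ and $0<\vartheta<1$, and let $S$ be the closed ball of radius $R/\sqrt\vartheta$ about $x^\dagger$. Then with probability at least $1-\vartheta-P_N$ the points $x_0,\dots,x_N$ lie in $S$ and*

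$$\|F(x_k)-y\|^2\le\frac{\bar u\,a_0R^2}{\gamma^2\vartheta}\,(1+\varepsilon)^{-k},\qquad k=0,\dots,N.$$

B. *Let $\alpha_k$ be given by (10), and let $S=H_1$. There is an event $\mathcal G$ of probability at least $1-P_N$ such that, whenever (14) holds,*

$$\mathbb E\big[\|x_N-x^\dagger\|^2\,\mathbf 1_{\mathcal G}\big]\le2p+\frac{2q^2\alpha_N}\gamma+\frac{2\Theta}{\alpha_N}. \tag{27}$$

*In particular, if (20) holds with the operator $T$ of 5°, then*

$$\mathbb E\big[\|x_N-x^\dagger\|^2\,\mathbf 1_{\mathcal G}\big]\le\frac{34\Gamma}\gamma\|v\|^2\alpha_N^{2\nu}+\frac{2\Theta}{\alpha_N}. \tag{28}$$

Proof. We first show that for $k<t$

$$\mathbb E_k\big[(1+40\varepsilon+5\varepsilon l_k)n_k^2-r_k^2\big]\le-\tfrac\gamma2\|f(x_k)\|^2+\Theta. \tag{29}$$

Write $f=f(x_k)$, $\phi=F(x_k)-y^\delta$ and $\psi=\phi-J(x_k)e_k$. Then $r_k=I_k(\phi(\omega_k)-\zeta_k)$ and $n_k=I_k(\psi(\omega_k)-\zeta_k)$. The quantities $I_k$ and $l_k$ do not involve $\zeta_k$, and $40\varepsilon+5\varepsilon l_k\le\gamma/4$. So the left side of (29) is at most

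$$(1+\gamma/4)\|\psi\|^2-\mathbb E_k[I_k\phi(\omega_k)^2]+(40+5\bar u)\varepsilon\varsigma^2 .$$

By 4°, $\|\psi\|^2\le(\eta\|f\|+\delta)^2\le\eta\|f\|^2+\delta^2/\gamma$. By (25), 6° and the Cauchy–Schwarz inequality,

$$\mathbb E_k[(1-I_k)f(\omega_k)^2]\le\tfrac\gamma8\|f\|^2 .$$

Pointwise, $\phi^2\ge(1-\gamma/8)f^2-8(y-y^\delta)^2/\gamma$. Hence

$$\mathbb E_k[I_k\phi(\omega_k)^2]\ge(1-\gamma/4)\|f\|^2-8\delta^2/\gamma .$$

Combining these estimates gives (29).

A. Put $X_k=V_k/a_k$. Then $X_0=R^2$ and $X_k\ge\|e_k\|^2$. By (7), by (8) with $\alpha_k=0$, and by (29), the sequence $X_k$ stopped at $\min\{t,N\}$ is a nonnegative supermartingale. It therefore exceeds $R^2/\vartheta$ with probability at most $\vartheta$.

Outside this event and the event of Lemma 4 we have $t>N$. There, for $k\le N$, conditions 4° and 5° give

$$\gamma^2\|f(x_k)\|^2\le\|Te_k\|^2\le u_kV_k\le\bar u\,a_kR^2/\vartheta .$$

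B. Let $\mathcal G=\{t>N\}$; its probability is bounded by Lemma 4. Put $\Phi_k=V_k+40\varepsilon E_k$ and $W_k=\Phi_k/\alpha_k\ge\|e_k\|^2$. Since $1+40\varepsilon\le5/4$, (8) gives

$$(1+40\varepsilon)Z_k\le(1+40\varepsilon+5\varepsilon l_k)n_k^2+\tfrac18\Phi_k .$$

By (14),

$$\alpha_k\Delta(x_k)-\tfrac\gamma2\|f(x_k)\|^2\le\alpha_kp+\frac{\alpha_k^2q^2}{2\gamma}.$$

Hence (7) and (29) show that the numbers $w_k=\mathbb E[W_k\mathbf 1_{\{t\ge k\}}]$ satisfy

$$(1+3\varepsilon/4)w_{k+1}\le(1+\varepsilon/8)w_k+\varepsilon\Big(p+\frac{q^2\alpha_k}{2\gamma}+\frac\Theta{\alpha_k}\Big). \tag{30}$$

We prove by induction that $w_k\le2p+2q^2\alpha_k/\gamma+2\Theta/\alpha_k$. For $k=0$ we have

$$R^2\le p+q\|f(x_0)\|\le p+q\sqrt{\alpha_0}\,R,$$

so that $w_0=R^2\le2p+q^2\alpha_0$. If the bound holds for $k$, the right side of (30) is at most

$$(1+3\varepsilon/4)\Big(2p+\frac{2\Theta}{\alpha_k}\Big)+(1+\varepsilon/2)\frac{2q^2\alpha_k}\gamma .$$

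We have $\alpha_{k+1}\le\alpha_k$, and $(1+\varepsilon/2)\alpha_k\le(1+3\varepsilon/4)\alpha_{k+1}$ by (12). So the bound holds for $k+1$, and (27) follows.

Finally, $\|T(x-x^\dagger)\|\le2\sqrt\Gamma\|f(x)\|$ by 4° and 5°. Thus (21) and (23) with $\lambda=\alpha_N$ give (14) with $p=\alpha_N^{2\nu}\|v\|^2$ and $q=4\sqrt\Gamma\alpha_N^{\nu-1/2}\|v\|$. This proves (28). ∎

Remark 2. Let $\dim H_1=n$, and fix $\eta,\kappa,\Gamma,\vartheta$. In case A a step costs one scalar equation, one gradient and $O(n^2)$ arithmetic operations. Let $0<\theta<1$ and $\Lambda=2+\ln(n/\theta)$. Take for $d$ a sufficiently large multiple of $n+\ln\Lambda$, and take the largest $\varepsilon$ allowed by 7°. Then with probability at least $1-2\vartheta$ the residual falls below $\theta\sqrt{a_0}R$ within $O((n+\ln\Lambda)\Lambda)$ steps. Neither the number of equations nor the least singular value of the Jacobian enters this bound.

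Remark 3. In case B with $\varsigma=0$, the choice $\alpha_N\asymp\delta^{2/(2\nu+1)}$ gives in (28) the same order as Theorem 2. If the $\lambda_i$ decay exponentially, we may take $d\asymp1/\varepsilon\asymp\log(1/\delta)$. Then $O(\log^2(1/\delta))$ scalar equations suffice, and $P_N\to0$.

Now let $\delta=0$, $\varsigma>0$ and $\lambda_i=O(i^{-b})$ with $b>1$. Choose $\varepsilon$ so that $\alpha_N=(\ln N/N)^{b/(2\nu b+b+1)}$, and take $d\asymp\alpha_N^{-1/b}$. Then $\varepsilon\asymp\ln N/N$ and $\varepsilon d\to0$, so 7° holds for large $N$, and $P_N\to0$. The bound (28) becomes

$$O\big((\ln N/N)^{2\nu b/(2\nu b+b+1)}\big).$$

Up to the logarithm this is the minimax rate known for linear problems [24]. It is attained here in one pass through the data.

Remark 4. Any finite system can be put in a form that satisfies 6° with $\kappa=3$. Take for $\omega$ a vector of independent random signs, and identify a data vector with its scalar product with $\omega$. Then $g(x,\omega)=J(x)^*\omega$ is a single application of the adjoint.

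If (2) holds for all $x,z\in H_1$ and $J(x^\dagger)$ is Hilbert–Schmidt, then Lemma 3 with $\varrho\to\infty$ gives the comparison in 5°, with $T=\chi J(x^\dagger)$ and $\Gamma=\chi^4$.

As an example, let $\omega$ be a centred Gaussian element of $H_1$, and let $F(x)(\omega)=\psi((\omega,x))$ with $0<c\le\psi'\le1$. For $g(x,\omega)=c\,\psi'((\omega,x))\,\omega$, the conditions on $F$ and $J$ in Theorems 2 and 3 hold on all of $H_1$, with $\eta=1-c^2$, $\Gamma=c^{-2}$ and $\kappa=3c^{-4}$. The starting point is then arbitrary.

Remark 5. The numerical constants in the bounds for $\varepsilon$ are crude and are not meant as practical values. We make no assertion about the undamped recursion of [1].

**5.** It remains to show that the number of products in Theorem 2 has the right order, and that the theorem depends on using (4) rather than the exact inverse.

**Theorem 4.** A. *Let $F=T$ be multiplication by the variable $t$ in $L^2(0,1)$. Let $x_0=0$ and $x^\dagger=(T^*T)^\nu1$ with $0<\nu\le1/2$. Suppose that $x$ is obtained from $I$, $T$ and $y$ by linear combinations with arbitrary coefficients and by at most $m$ products, each of two operators or of an operator and a vector. Then*

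$$\|x-x^\dagger\|\ge(2^m+3)^{-3}.$$

*In this model the accuracy of Theorem 2 therefore requires at least a constant multiple of $\log(1/\delta)$ products as $\delta\to0$.*

B. *There are an injective linear map $F:\mathbb R^3\to\mathbb R^5$, a bounded family $J(x)$, different from $F'$, that satisfies (2) on $\mathbb R^3$ with $\eta^2=59/60$, and a point $x_0$ with the following property. For exact data, the iteration (3) with $D_k=M_k^{-1}$ fails to converge to $x^\dagger$ for every choice of $\varepsilon_k>0$ and of positive $\alpha_k\to0$.*

Proof. A. Each product at most doubles the largest degree in $t$ obtained so far. Hence $x=P(t)y$ for a polynomial $P$ of degree at most $2^m$. Since $y=t^{2\nu+1}$ and $t^{2\nu}\ge t$, we have $|x^\dagger-x|\ge|Q|$, where $Q=t-t^2P$.

The polynomial $Q$ has degree at most $n=2^m+2$, and $Q'(0)=1$. The $j$-th orthonormal Legendre polynomial on $(0,1)$ has derivative $\pm\sqrt{2j+1}\,j(j+1)$ at zero. Expanding $Q$ in these polynomials gives

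$$1\le\|Q\|^2\sum_{j\le n}(2j+1)j^2(j+1)^2\le\|Q\|^2(n+1)^6 .$$

B. Write $x=(z,\xi)$ with $z\in\mathbb R^2$. Let $F(x)=(z,\xi,0,0)$, $x^\dagger=0$ and $x_0=(0,0,1)$. For $z=0$ put

$$J(x)h=(h_1,\ h_2,\ h_3+h_1/2,\ 0,\ 0),$$

so that $\|J(x)-F\|=1/2$. For $z\ne0$, rotate the plane so that $z=(|z|,0)$. In these coordinates put $J(x)h=(Ah',h_3,Ch')$, where $h'=(h_1,h_2)$ and

$$A=\frac1{30}\begin{pmatrix}1&-2\\2&1\end{pmatrix},\qquad B=\frac1{60}\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad C=(B-A^TA)^{1/2}.$$

The eigenvalues of $B$ are $(3\pm\sqrt5)/120$ and $A^TA=I/180$, so $C$ exists. Moreover

$$\|(J(x)-F)h\|^2=\big((I+B-A-A^T)h',h'\big)\le\tfrac{59}{60}\|h\|^2 .$$

Thus (2) holds.

The first coordinate of $M_0^{-1}J_0^*r_0$ is a positive multiple of $\alpha_0$, so $z_1\ne0$. Let $z_k\ne0$ and $\beta=60\alpha_k$. In the rotated coordinates

$$z_{k+1}=z_k-\varepsilon_k(B+\alpha_kI)^{-1}(A^T+\alpha_kI)z_k=|z_k|\left[\begin{pmatrix}1\\0\end{pmatrix}+\frac{\varepsilon_k}{\beta^2+3\beta+1}\begin{pmatrix}2-3\beta-\beta^2\\3\beta+6\end{pmatrix}\right].$$

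The second coordinate is not zero, so $z_k\ne0$ for all $k\ge1$. Once $\beta\le1/2$, the first coordinate is at least $|z_k|$. Hence $|z_k|$ is positive and eventually nondecreasing, and $x_k$ does not tend to $x^\dagger$. ∎

## SUMMARY

We study a regularized Gauss–Newton method in which inversion is replaced by one damped Schulz update per step, started from a multiple of the identity. For bounded linearizations satisfying the tangential cone condition with any constant below one on a suitable ball, the method stops after $O(\log(1/\delta))$ operator products and has optimal order for source exponents $\nu\le1/2$. Among methods built from products and linear combinations, this order of cost is necessary even for linear problems.

Under additional fourth moment and comparability conditions, one random scalar equation per step suffices. For exact data and a close enough start, a safeguarded adaptive natural gradient method then reduces the residual geometrically over a prescribed number of steps, with high probability and at a rate governed by the effective dimension. Under global assumptions and a priori stopping, the regularized version keeps the optimal order in $\delta$ on an event of high probability.
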